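# How Many Samples Does Breaking Rotational Invariance Save? Sharp Rates for Piecewise Linear Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotationally invariant learners need $\Omega(d)$ samples when only one of $d$ features matters. Piecewise Linear Encoding (PLE), a standard input layer for tabular networks, is known to break this invariance. We ask whether it also removes the cost. We study PLE with $T$ bins, followed by an arbitrary orthogonally invariant learner, on a threshold of one hidden feature. With quantile bins, the sample complexity remains $\Theta(d)$ for every $T$. With the best bins chosen without labels, it is $\Theta(d/\log(2T)+\log d)$. With the best bins chosen from the labels, it is $\Theta(d/T^2+\log d)$. Decision-tree bins use the labels but still require $\Omega(d)$ samples. Fully grown trees even raise the cost of ridge-type linear models to nearly $d^2$.

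## 1 Introduction

Neural networks are more sensitive to irrelevant features than trees are. A common explanation is rotational invariance, which forces sample complexity linear in the number of features [1]. Grinsztajn et al. [2] suggested that numerical embeddings help in large part because they break this symmetry. In their analysis of LassoFlexNet, Lui, Chi, Basu and Cao [3] showed that PLE [4] does break it, even when the learner applied to the encoded vectors is orthogonally invariant.

This removes the hypothesis of the linear lower bound, but leaves open whether its conclusion fails. We therefore ask: *how many samples does PLE, followed by an invariant learner, need to learn one relevant feature out of $d$?*

The question is not settled by counting dimensions. An invariant learner may be discontinuous, and may read arbitrarily many digits of the inner products it receives. The encoder may also be fitted to the labels. Both freedoms turn out to save samples, and we determine how many. Our contributions are:

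1. **Standard bins save at most a constant factor.** Quantile, uniform and tree bins all require $\Omega(d)$ samples, with constants independent of the number of bins (Theorems 3 and 4).
2. **Sharp rates for optimal bins.** The best saving is a factor of order $T^2$ with labels and $\log T$ without them, until the rate reaches $\log d$ (Theorems 1 and 2).
3. **Tree bins can hurt.** With fully grown trees, linear models with weights in the span of the data need $\Omega(d^2/\log^{3/2}d)$ samples. Without any encoding, $O(d)$ suffice (Theorem 4).

## 2 Related Work

**Lower Bounds from Invariance.** Following Ng [1], lower bounds for invariant algorithms have been proved for Gaussian and Hadamard inputs [5, 6], noisy regression [7] and logistic labels [8]. These arguments rely on a symmetry of the inputs that encoded data lack. Glasgow [9, Appendix F] proves a near-linear bound on the Boolean cube by counting test points with the same inner products. We start from the same reduction to inner products.

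**Feature Maps.** Warmuth and Vishwanathan [10] allow any fixed feature map, but only predictors in the span of the data. Warmuth, Kotłowski and Amid [6] extend this to two-layer linear networks. They also note that a feature map breaks their bound for general invariant algorithms. To our knowledge, no earlier bound covers all invariant learners after PLE, or an encoder fitted to the labels.

**Techniques.** We bound a least singular value in the manner of Koltchinskii and Mendelson [11]. We split off a smooth part of a density and integrate by parts, as Bally and Caramellino do [12]. The label-blind upper bound combines random coin weighing [13] with a chain-rule argument modeled on the area theorem of coding theory [14].

| Bins | Learner | Samples |
|---|---|---|
| Quantile or uniform, any $T\le m$ | best invariant | $\Theta(d)$ |
| Tree, any leaf budget | any invariant | $\Omega(d)$ |
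| Fully grown tree | linear, in the span (squared loss) | $\Omega(d^2/\log^{3/2}d)$ |
| Best label-blind, at most $T$ | best invariant | $\Theta(d/\log(2T)+\log d)$ |
| Best label-aware, at most $T$ | best invariant | $\Theta(d/T^2+\log d)$ |
| No encoding | best unrestricted | $\Theta(\log d)$ |

*Table 1: Number of samples $m$ needed to learn one feature out of $d$.*

## 3 Setting

**The task.** Let $d\ge2$, and let $J$ be a hidden uniform index in $[d]$. The training inputs $x^{(1)},\dots,x^{(m)}$ and the test input $x$ are independent and uniform on $[0,1]^d$. The test label is $y=\operatorname{sign}(x_J-\frac12)$, and the training labels $y^{(i)}$ are defined in the same way.

**The encoder.** A *binning rule* uses the training set, and possibly independent randomness, to choose breakpoints $0=b_{j,0}<\dots<b_{j,T_j}=1$ for each feature. With $\Delta_{j,t}=b_{j,t}-b_{j,t-1}$, put
$$\phi_{j,t}(u)=\min\Big\{1,\max\Big\{0,\frac{u-b_{j,t-1}}{\Delta_{j,t}}\Big\}\Big\},\qquad \phi_j=(\phi_{j,t})_{t\le T_j},\qquad \Phi(x)=(\phi_j(x_j))_{j\le d}.$$
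Write $z_i=\Phi(x^{(i)})$. A rule is *label-blind* if it does not use the labels. We consider three concrete rules.

- *Uniform bins:* $b_{j,t}=t/T$.
- *Quantile bins* ($T\le m$): for $0<t<T$, $b_{j,t}$ is the $\lfloor t(m+1)/T\rfloor$-th smallest training value of feature $j$.
- *Tree bins:* the leaves of a decision tree fitted to feature $j$ alone. We assume only that the tree never splits a pure node, and that it prefers a split into two pure nodes when one exists. *Fully grown* tree bins have a breakpoint midway between every two consecutive training values with opposite labels. An entropy tree without a size limit produces these bins [15].

**The learner.** A learner maps $(z_i,y^{(i)})_{i\le m}$ and $\Phi(x)$ to a possibly random $\hat y\in\{\pm1\}$. As in [3], it is *invariant* if the law of $\hat y$ is unchanged when one orthogonal map is applied to all the encoded vectors. An example is SGD on a network of any depth whose first layer is fully connected with i.i.d. centered Gaussian initialization [6].

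Let $\mathrm{Adv}=\mathbb E[y\hat y]=1-2\,\mathbb P(\hat y\ne y)$. Fix $\varepsilon\in(0,\frac12)$. The *sample complexity* of a class of rules is the least $m\ge1$ at which some rule in the class and some invariant learner have error at most $\varepsilon$. Constants in sample complexities depend only on $\varepsilon$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 4 Theoretical Analysis of Binning Rules

**(1) Arbitrary Bins.** Wherever the breakpoints lie, the position of a test value inside its bin is uniformly random. We show that these positions add noise of size at least $c\sqrt d$ in every direction the learner observes. The relevant feature contributes a signal of size at most $T_J\sqrt{m+1}$.

**Theorem 1.** *For every binning rule and every invariant learner,*
$$\mathrm{Adv}\le C\,\mathbb E[T_J]\sqrt{m/d}.$$
*The sample complexity of rules with at most $T$ bins per feature is $\Theta(d/T^2+\log d)$.*

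The optimal rule gives $T$ bins to the relevant feature and one bin to the others (Appendices A and C).

**(2) Label-Blind Bins.** A label-blind rule cannot favor the relevant feature. It can still pack about $\log T$ useful bits into each inner product, and this is optimal (Appendices B and C).

**Theorem 2.** *For every label-blind rule with at most $T$ bins per feature and every invariant learner,*
$$\mathrm{Adv}\le C\sqrt{m\log(2T)/d}.$$
*The sample complexity of these rules is $\Theta(d/\log(2T)+\log d)$. It is attained by breakpoints that do not depend on the data.*

**(3) Quantile Bins.** Evenly spread bins amplify the noise as much as the signal, so even the logarithmic saving disappears (Appendices B and C).

**Theorem 3.** *For quantile or uniform bins with any $T\le m$, every invariant learner has $\mathrm{Adv}\le C\sqrt{m/d}$. The sample complexity is $\Theta(d)$, uniformly over all choices of $T=T(m,d)\le m$.*

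**(4) Tree Bins.** Trees allocate bins in the opposite way to the optimal rule. They stop after one split on the relevant feature and keep splitting the irrelevant ones (Appendix D).

**Theorem 4.**

*(a) For tree bins with any leaf budget, every invariant learner has $\mathrm{Adv}\le C\sqrt{m/d}$.*

*(b) For fully grown tree bins, with probability at least $1-C/m$, every $f(x)=b+\langle w,\Phi(x)\rangle$ with $b\in\mathbb R$ and $w\in\operatorname{span}\{z_1,\dots,z_m\}$ satisfies*
$$\mathbb E_x\,(y-f(x))^2\ \ge\ 1-C\Big(\frac{m^2\log^3(2m)}{d^4}+\frac1d\Big).$$

Part (b) covers the linear-on-PLE model of [3], trained by ridge regression or by SGD from zero. The zero predictor has loss $1$, and reaching loss $\frac12$ requires $m=\Omega(d^2/\log^{3/2}d)$.

On raw inputs, $O(d)$ samples suffice. The vector $w=\frac{12}m\sum_i(y^{(i)}-\bar y)x^{(i)}$, where $\bar y$ is the mean label, lies in the span and has $\mathbb E\|w-3e_J\|^2\le Cd/m$. The predictor $\langle w,x-\frac12\mathbf 1\rangle$ has loss $\frac14+\frac1{12}\|w-3e_J\|^2$.

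**Remark (Scope).** Adam, trainable per-feature embeddings and Lasso gates are not invariant in the encoded space, so the theorems do not constrain them. Theorem 4 uses noise-free labels, and we do not prove matching upper bounds for it. The learner attaining Theorem 2 is not claimed to be efficient. Our outer breakpoints are the endpoints of the feature range, whereas implementations often use the sample extremes.

## 5 Conclusion

PLE breaks rotational invariance, but with standard bins an invariant learner still pays linearly for irrelevant features. Even optimally chosen bins reach the $\log d$ rate of feature selection only when $T$ is at least of order $\sqrt{d/\log d}$. With fewer bins, that rate requires a learner that itself distinguishes coordinates. This supports pairing PLE with an explicit selection mechanism, as LassoFlexNet does.

## References

[1] A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. ICML, 2004.

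[2] L. Grinsztajn, E. Oyallon, G. Varoquaux. Why do tree-based models still outperform deep learning on tabular data? arXiv:2207.08815.

[3] K. Y. C. Lui, C. Chi, K. Basu, Y. Cao. LassoFlexNet: a flexible neural architecture for tabular data. arXiv:2603.20631.

[4] Y. Gorishniy, I. Rubachev, A. Babenko. On embeddings for numerical features in tabular deep learning. NeurIPS, 2022.

[5] Z. Li, Y. Zhang, S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? ICLR, 2021.

[6] M. Warmuth, W. Kotłowski, E. Amid. A case where a spindly two-layer linear network whips any neural network with a fully connected input layer. arXiv:2010.08625.

[7] M. Warmuth, W. Kotłowski, M. Jones, E. Amid. Noise misleads rotation invariant algorithms on sparse targets. arXiv:2403.02697.

[8] A. Ghosh, B. Yu, M. Warmuth, P. Bartlett. Hard labels sampled from sparse targets mislead rotation invariant algorithms. arXiv:2603.20967.

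[9] M. Glasgow. SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity. arXiv:2309.15111.

[10] M. Warmuth, S. V. N. Vishwanathan. Leaving the span. COLT, 2005.

[11] V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. IMRN, 2015.

[12] V. Bally, L. Caramellino. Asymptotic development for the CLT in total variation distance. Bernoulli, 2016.

[13] P. Erdős, A. Rényi. On two problems of information theory. Publ. Math. Inst. Hungar. Acad. Sci., 1963.

[14] A. Ashikhmin, G. Kramer, S. ten Brink. Extrinsic information transfer functions: model and erasure channel properties. IEEE Trans. Inf. Theory, 2004.

[15] U. Fayyad, K. Irani. On the handling of continuous-valued attributes in decision tree generation. Machine Learning, 1992.

[16] A. Dembo, T. Cover, J. Thomas. Information theoretic inequalities. IEEE Trans. Inf. Theory, 1991.

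[17] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

## A Appendix: Irrelevant Features Act as Noise under Any Bins

### A.1 Setup and notation

Let $\mathcal F$ be the $\sigma$-field generated by the training inputs and the breakpoints. Define
$$\bar v_j(u)=\big(\langle\phi_j(u),\phi_j(x_j^{(i)})\rangle\big)_{i\le m},\qquad v_j(u)=\big(\bar v_j(u),\|\phi_j(u)\|^2\big)\in[0,T_j]^{m+1},\qquad V=\sum_jv_j(x_j).$$
Let $a_{j,t}=(\phi_{j,t}(x_j^{(i)}))_{i\le m}\in[0,1]^m$, and let $\xi_j=(x_j^{(i)})_{i\le m}$ be the $j$-th training column. For any breakpoints and any $\alpha\in[0,1]$,
$$v_j(b_{j,t-1}+\alpha\Delta_{j,t})=v_j(b_{j,t-1})+(\alpha a_{j,t},\alpha^2),\qquad \sum_t\Delta_{j,t}a_{j,t}=\xi_j.\tag{1}$$

**Lemma A.1 (What the learner sees).** *There are $\mathcal F$-measurable functions $g_1,\dots,g_d$ with values in $[-1,1]$ such that $\mathbb E[\hat y\mid\mathcal F,J,x]=g_J(V)$.*

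*Proof.* The labeled training set is determined by $\mathcal F$ and $J$. Suppose $z\ne z'$ have the same norm and the same inner product with every $z_i$. The reflection in $(z-z')^\perp$ fixes every $z_i$ and exchanges $z$ with $z'$. So the predictions at $z$ and $z'$ have the same law. ∎

**Lemma A.2.** *Let $a_1,\dots,a_n$ be independent random vectors in $[0,1]^m$. Then*
$$\mathbb E\sup_{\|\theta\|=1}\Big|\sum_j\big(|\langle\theta,a_j\rangle|-\mathbb E|\langle\theta,a_j\rangle|\big)\Big|\le4\sqrt{mn}.$$
*For a unit vector $\theta$, we have $\mathbb E|\langle\theta,a\rangle|\ge\frac16$ if $a$ is uniform on $[0,1]^m$, and $\mathbb E|\langle\theta,a\rangle|\ge\frac1{2\sqrt3}$ if $a$ is uniform on $\{0,1\}^m$.*

*Proof.* Symmetrization and contraction bound the first expectation by $4\,\mathbb E\|\sum_j\pm a_j\|\le4\sqrt{mn}$. For the second claim, $W=\langle\theta,a-\frac12\mathbf 1\rangle$ is symmetric and satisfies $\mathbb EW^4\le3(\mathbb EW^2)^2$. By symmetry and Hölder's inequality, $\mathbb E|\langle\theta,a\rangle|\ge\mathbb E|W|\ge(\mathbb EW^2/3)^{1/2}$. ∎

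We use three facts about differential entropy in $\mathbb R^r$ [16]. Here $\mathcal I(X)=\mathbb E\|\nabla\log q(X)\|^2$ is the Fisher information of a vector $X$ with density $q$.

- *Gaussian bound:* $h(X)\le\frac r2\log\big(2\pi e\operatorname{tr}\operatorname{Cov}(X)/r\big)$.
- *Stam's inequality:* $h(X)\ge\frac r2\log\big(2\pi er/\mathcal I(X)\big)$.
- *Entropy power inequality:* $e^{2h(X+Y)/r}\ge e^{2h(X)/r}+e^{2h(Y)/r}$ for independent $X,Y$.

We write $P_U$ for the orthogonal projection onto a subspace $U$.

**Lemma A.3 (Expansion gives entropy).** *Let $\alpha$ have a bounded density on a box $B\subset\mathbb R^k$, and let $U$ be a subspace of dimension $r$. Let $F:B\to\mathbb R^r$ be Lipschitz, with $\|F(\alpha')-F(\alpha'')\|\ge\lambda\|\alpha'-\alpha''\|$ whenever $\alpha'-\alpha''\in U$. Then*
$$h(F(\alpha))\ge r\log\lambda+h(P_U\alpha\mid P_{U^\perp}\alpha).$$

*Proof.* Condition on $P_{U^\perp}\alpha$, which cannot increase the entropy. On each slice, $F$ is injective and has Jacobian at least $\lambda^r$ almost everywhere. Apply the change of variables formula. ∎

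### A.2 Phase 1: The noise lemma

**Lemma A.4.** *Fix any binning rule and a set $H$ of $n$ features, and let $N=\sum_{j\in H}v_j(x_j)$. One can enlarge $\mathcal F$ to a $\sigma$-field $\mathcal G$, by revealing partial information about each $x_j$ with $j\in H$ separately, so that the following holds. There is an event $\mathcal E\in\mathcal G$ with $\mathbb P(\mathcal E^c)\le C\sqrt{m/n}$, on which the conditional law of $N$ given $\mathcal G$ satisfies:*

*(a) $|\mathbb Eg(N+s)-\mathbb Eg(N)|\le C\|s\|/\sqrt n$ for all $s\in\mathbb R^{m+1}$ and all measurable $g$ with $|g|\le1$;*

*(b) $h(N)\ge(m+1)\log(c\sqrt n)$.*

*The same holds conditionally on $J$.*

*Proof.* We may assume $m\le n$. We use only that the training inputs are i.i.d. uniform and that $x$ is uniform and independent of $\mathcal F$. Both remain true given $J$.

**Step 1 (Split off a smooth part).** Let $t_j$ be the bin containing $x_j$, and let $\alpha_j\in[0,1]$ be the relative position of $x_j$ in it. Given $\mathcal F$, the index $t_j$ equals $t$ with probability $\Delta_{j,t}$, and $\alpha_j$ is uniform and independent of $t_j$.

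If $\alpha_j\le\frac14$, set $\epsilon_j=-1$ with probability $\sin^2(4\pi\alpha_j)$. If $\alpha_j\ge\frac34$, set $\epsilon_j=1$ with that probability. In all other cases set $\epsilon_j=0$. Each sign then has probability $\frac18$.

For $j\in H$, reveal $t_j$ and $\epsilon_j$, and also reveal $\alpha_j$ if $\epsilon_j=0$. This defines $\mathcal G$. Let $k$ be the number of features with $\epsilon_j\neq0$, and from now on restrict the vectors $\alpha$ and $\epsilon$ to them.

Given $\mathcal G$, the coordinates of $\alpha$ are independent. Each has density $8\sin^2(4\pi u)$ on $[0,\frac14]$ or on $[\frac34,1]$. Let $q$ be the joint density and $B$ its box. The score $\rho=\nabla\log q(\alpha)$ has mean zero and covariance $64\pi^2I$. By (1),
$$N=\text{const}+F(\alpha),\qquad F(\alpha)=(A\alpha,\|\alpha\|^2),$$
where $A$ is the $m\times k$ matrix with columns $a_{j,t_j}$.

**Step 2 (No bins can make $A$ degenerate).** By (1) and the triangle inequality,
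$$\mathbb E\big[\,|\epsilon_j|\,|\langle\theta,a_{j,t_j}\rangle|\ \big|\ \mathcal F\big]\ge\tfrac14|\langle\theta,\xi_j\rangle|.$$
The right side does not involve the breakpoints. Apply Lemma A.2 to the vectors $|\epsilon_j|a_{j,t_j}$ given $\mathcal F$, and then to the vectors $\xi_j$. This gives
$$\inf_{\|\theta\|=1}\|A^\top\theta\|_1\ge n/24-D,\qquad D\ge0,\qquad\mathbb ED\le5\sqrt{mn}.$$
By Markov's and Chebyshev's inequalities, outside an event of probability $C\sqrt{m/n}$,
$$\|A^\top\theta\|\ge\tfrac1{48}\sqrt n\,\|\theta\|\quad\text{for all }\theta,\qquad k\ge n/8.\tag{2}$$

**Step 3 (A direction that changes only the norm).** Let $P$ project onto the span of $\mathbf 1$ and the rows of $A$. Given $\mathcal F$ and all $(t_j,|\epsilon_j|)$, the signs are uniform, so $\mathbb E\|P\epsilon\|^2\le m+1$. Let $\mathcal E$ be the event that (2) holds and $\|P\epsilon\|^2\le\frac59k$. Then $\mathbb P(\mathcal E^c)\le C\sqrt{m/n}$.

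On $\mathcal E$, let $w$ be the unit vector along $(I-P)\epsilon$, so that $Aw=0$ and $w\perp\mathbf 1$. Every $\alpha\in B$ has the form $\frac12\mathbf 1+\frac38\epsilon+\zeta$ with $\|\zeta\|_\infty\le\frac18$. Hence
$$\langle\alpha,w\rangle\ge\tfrac38\cdot\tfrac23\sqrt k-\tfrac18\sqrt k=\tfrac18\sqrt k\qquad\text{on }B.\tag{3}$$

**Step 4 (Proof of (a)).** Write $s=(s',s'')\in\mathbb R^m\times\mathbb R$. Let $p$ be the solution of $Ap=s'$ in the row space of $A$. Define
$$\chi(\alpha)=\frac{s''/2-\langle\alpha,p\rangle}{\langle\alpha,w\rangle},\qquad Y(\alpha)=p+\chi(\alpha)w.$$
Then $DF(\alpha)Y(\alpha)=s$ and $\operatorname{div}Y=-\chi/\langle\alpha,w\rangle$. By (2), (3) and $\|\alpha\|\le\sqrt k$, each of $\|p\|$, $|\chi|$ and $|\operatorname{div}Y|$ is at most $C\|s\|/\sqrt n$.

The density $q$ vanishes on $\partial B$. For smooth $g$ with $|g|\le1$, integration by parts therefore gives
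$$|\mathbb E\,\partial_sg(N)|=\big|\mathbb E\big[g(N)\big(\operatorname{div}Y+\langle p,\rho\rangle+\chi\langle w,\rho\rangle\big)\big]\big|\le C\|s\|/\sqrt n.$$
Apply this to $g(\cdot+us)$ and integrate over $u\in[0,1]$. Smooth test functions determine total variation distance, so (a) follows.

**Step 5 (Proof of (b)).** Let $U$ be spanned by $w$ and the rows of $A$. It has dimension $m+1$. Suppose $\alpha,\alpha'\in B$ and $\alpha'-\alpha=p+uw$, with $p$ in the row space. Then
$$\|A\alpha'-A\alpha\|\ge\tfrac1{48}\sqrt n\,\|p\|,\qquad\big|\|\alpha'\|^2-\|\alpha\|^2\big|\ge\tfrac14\sqrt k\,|u|-2\sqrt k\,\|p\|.$$
So Lemma A.3 applies with $\lambda=c\sqrt n$. The Fisher information of $P_U\alpha$ given $P_{U^\perp}\alpha$ has mean $\mathbb E\|P_U\rho\|^2=64\pi^2(m+1)$. Stam's and Jensen's inequalities give $h(P_U\alpha\mid P_{U^\perp}\alpha)\ge-C(m+1)$. ∎

### A.3 Phase 2: The inequality in Theorem 1

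Condition on $J$ and take $H=[d]\setminus\{J\}$. Then $V=N+v_J(x_J)$, and $\|v_J\|\le T_J\sqrt{m+1}$. Given $\mathcal G$, the coordinate $x_J$ is uniform and independent of $N$, so $\mathbb E[y\,g_J(N)\mid\mathcal G]=0$. Lemmas A.1 and A.4(a) give
$$\mathrm{Adv}\le\mathbb P(\mathcal E^c)+C\,\mathbb E[T_J]\sqrt{\frac{m+1}{d-1}}\le C\,\mathbb E[T_J]\sqrt{m/d}.\qquad∎$$

## B Appendix: Lower Bounds for Label-Blind Bins

### B.1 Phase 1: The inequality in Theorem 2

We may assume that $m/d$ is less than a small constant, since otherwise the inequalities of Theorems 2 and 3 are trivial. Partition $[d]$ into sets $H_1,H_2,H_3$ of size at least $\lfloor d/3\rfloor$, and let $N_r=\sum_{j\in H_r}v_j(x_j)$. The roles of the three sets can be exchanged, so it suffices to bound $\mathbb E[y\hat y\,\mathbf 1\{J\in H_1\}]$.

**Lemma B.1.** *Let the rule be label-blind with at most $T$ bins. Let $\mathcal G$ enlarge $\mathcal F$ by separate information about each $x_j$ with $j\notin H_1$. Suppose that, on an event $\mathcal E\in\mathcal G$, the conditional law satisfies*
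$$h(N_2+N_3)\ge(m+1)\log(T\sqrt d)-D$$
*for a number $D\ge0$. Then $\mathbb E[y\hat y\,\mathbf 1\{J\in H_1\}]\le\mathbb P(\mathcal E^c)+C\sqrt{(D+m)/d}$.*

*Proof.* Work given $\mathcal G$, on $\mathcal E$. Each coordinate of $V$ is a sum of $d$ independent terms in $[0,T]$. The Gaussian bound gives $h(V)\le(m+1)\log(CT\sqrt d)$.

For $j\in H_1$, the signs $\sigma_j=\operatorname{sign}(x_j-\frac12)$ are independent and fair. Hence
$$\sum_{j\in H_1}I(\sigma_j;V)\le I(x_{H_1};V)=h(V)-h(N_2+N_3)\le D+Cm.$$
By Pinsker's inequality, $\mathbb E[\sigma_jg_j(V)]\le\sqrt{2I(\sigma_j;V)}$. Since the rule is label-blind, $J$ is independent of $(\mathcal G,x)$. Average over $J$ and apply Cauchy–Schwarz. ∎

Apply Lemma A.4(b) to $H_2$. Since $h(N_2+N_3)\ge h(N_2)$, we may take $D=(m+1)\log(CT)$. This proves the inequality in Theorem 2. ∎

### B.2 Phase 2: The inequality in Theorem 3

We show that evenly spread bins enlarge the noise by a factor $T$ in all but two directions. Put $\delta=10^{-5}$. We choose a large absolute integer $K$, and then a large absolute constant $T_0$. Theorem 2 handles $T<T_0$, so assume $T_0\le T\le m$.

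Let $e_j(u)=(\mathbf 1\{x_j^{(i)}>u\})_{i\le m}$. The vector $a_{j,t}$ is the average of $e_j(u)$ over bin $t$. For $\theta\perp\mathbf 1$, define
$$\omega_j(\theta)=\sup_{|u-1/2|\le2\delta}\big|\langle\theta,e_j(u)-e_j(\tfrac12)\rangle\big|.$$

**Step 1 (Good blocks).** Call a block of $k=Km$ features *good* if the following hold, with sums taken over the block:

1. Every bin has width at most $\delta$.
2. $\sum_jT\sum_t\Delta_{j,t}^2\le80k$.
3. $\sum_j\langle\theta,e_j(\frac12)\rangle^2\ge k/16$ for all unit $\theta\perp\mathbf 1$.
4. $\sum_j\omega_j(\theta)^2\le k/64$ for all unit $\theta\perp\mathbf 1$.

We show that each condition fails with probability at most $0.1$.

Conditions 1 and 2 are automatic for uniform bins. For quantile bins, let $\hat F_j$ be the empirical distribution function of feature $j$. Then
$$\max_t|b_{j,t}-t/T|\le\|\hat F_j-\mathrm{id}\|_\infty+1/m.\tag{4}$$
The Dvoretzky–Kiefer–Wolfowitz inequality states that $\mathbb P(\|\hat F_j-\mathrm{id}\|_\infty>u)\le2e^{-2mu^2}$. So condition 1 fails with probability at most $2Km\,e^{-m\delta^2/8}\le0.1$.

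Each quantile width has law $\mathrm{Beta}(r,m+1-r)$ for some $1\le r\le2(m+1)/T$. Thus $\mathbb E\Delta_{j,t}^2\le8/T^2$, and Markov's inequality handles condition 2.

For condition 3, Lemma A.2 gives, with probability at least $0.9$,
$$\inf_{\|\theta\|=1}\sum_j|\langle\theta,e_j(\tfrac12)\rangle|\ge\frac k{2\sqrt3}-40\sqrt{mk}\ge\frac k4.$$
Now apply Cauchy–Schwarz.

For condition 4, fix a unit vector $\theta\perp\mathbf 1$. The process defining $\omega_j(\theta)$ is centered. After symmetrization, it is a sequence of partial sums of independent signed terms on each side of $\frac12$. Doob's inequality gives
$$\mathbb E\,\omega_j(\theta)^2\le16\sum_i\theta_i^2\,\mathbb P\big(|x_j^{(i)}-\tfrac12|\le2\delta\big)=64\delta.$$
Changing $x_j^{(i)}$ changes $\omega_j(\theta)$ by at most $|\theta_i|$. By McDiarmid's inequality, $\omega_j(\theta)$ is sub-Gaussian with an absolute constant. Bernstein's inequality then gives $\mathbb P(\sum_j\omega_j(\theta)^2>65\delta k)\le2e^{-c\delta^2k}$.

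The map $\theta\mapsto(\sum_j\omega_j(\theta)^2)^{1/2}$ is a seminorm. A union bound over a $\frac12$-net of size at most $5^m$ therefore gives $\sup_\theta\sum_j\omega_j(\theta)^2\le260\delta k\le k/64$, with probability at least $0.9$ when $K$ is large.

**Step 2 (Entropy of one good block).** Let $\Pi$ project $\mathbb R^{m+1}$ onto $\{(\theta,0):\theta\perp\mathbf 1\}$, which has dimension $m-1$. Fix a good block. Condition its test values to lie in $Q=[\frac12-\delta,\frac12+\delta]$.

Use the coordinates $\tau_j=G_j(x_j)$, where $G_j=\frac1T\sum_t\phi_{j,t}$, and write $F(\tau)=\Pi\sum_jv_j(x_j)$ for the projected sum over the block. On bin $t$, the derivative of $\bar v_j$ with respect to $\tau_j$ is $Ta_{j,t}$. By condition 1,
$$F(\tau')-F(\tau)=T(A_0+R)(\tau'-\tau).$$
Here $A_0$ has columns $P_{\mathbf 1^\perp}e_j(\frac12)$. Column $j$ of $R=R(\tau,\tau')$ is an average of vectors $P_{\mathbf 1^\perp}(e_j(u)-e_j(\frac12))$ with $|u-\frac12|\le2\delta$.

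Condition 4 gives $\|R\|_{\rm op}\le\sqrt k/8$. By condition 3, the row space $U$ of $A_0$ has dimension $m-1$, and $A_0$ expands it by at least $\sqrt k/4$. So Lemma A.3 applies with $\lambda=T\sqrt k/8$.

The density $q_j$ of $\tau_j$ satisfies $\int q_j^2\le T\sum_t\Delta_{j,t}^2/(4\delta^2)$. Since $h(\tau_j)\ge-\int q_j^2$, condition 2 gives $h(\tau)\ge-Ck$. The Gaussian bound gives $h(P_{U^\perp}\tau)\le k$. As $k=Km$, we conclude that
$$h(F(\tau))\ge(m-1)\log(cT\sqrt m).$$

**Step 3 (Adding the blocks).** For each $j\in H_3$, reveal whether $x_j\in Q$. Group the features with $x_j\in Q$, in order, into blocks of size $k$. The grouping is independent of the training data. So the blocks are good independently, each with probability at least $0.6$.

By Chebyshev's inequality, there are at least $cd/m$ good blocks, except with probability $Cm/d$. On that event the entropy power inequality gives
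$$h(\Pi N_3)\ge(m-1)\log(cT\sqrt d).$$

**Step 4 (The remaining two directions).** Apply Lemma A.4 to $H_2$ as well. After that conditioning, each coordinate of $N_2$ has variance at most $d$, so $h(\Pi N_2)\le(m-1)\log(C\sqrt d)$. For $N=N_2+N_3$, the chain rule gives
$$\begin{aligned}h(N)&\ge h(\Pi N\mid N_2)+h\big((I-\Pi)N\mid\Pi N,N_3\big)\\&=h(\Pi N_3)+h(N_2)-h(\Pi N_2)\\&\ge(m+1)\log(T\sqrt d)-2\log T-Cm.\end{aligned}$$
Since $T\le m$, Lemma B.1 applies with $D=Cm$. ∎

## C Appendix: The Rates Are Sharp

### C.1 The $\log d$ term

Call a feature *consistent* if thresholding it at $\frac12$ reproduces all the training labels. The number of consistent features is $n\sim1+\mathrm{Bin}(d-1,2^{-m})$. Given the data, $J$ is uniform among them. The Bayes advantage is thus the expected absolute mean of $n$ fair signs. So every algorithm has
$$\mathrm{Adv}\le\mathbb E\,n^{-1/2}\le(\mathbb E\,n^{-1})^{1/2}\le\sqrt{2^m/d}.$$
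Together with Appendices A and B, this proves all the lower bounds in Theorems 1–3. Predicting with any consistent feature has error at most $d2^{-m}$, which gives the familiar last row of Table 1.

### C.2 Upper bounds for Theorems 1 and 3

Consider the invariant learner that predicts the sign of
$$f(x)=\frac1m\sum_i(y^{(i)}-\bar y)\langle z_i,\Phi(x)-\bar z\rangle,$$
where $\bar y$ and $\bar z$ are the training means.

**Lemma C.1.** *Suppose feature $J$ has $T$ uniform or quantile bins, and every other feature has $T'$ such bins. The error is at most $C\big(m^{-1/2}+\frac{T'}T\sqrt{d/m}\big)^{1/2}$.*

*Proof.* Write $f=\sum_jf_j$, with one term for each feature.

For $j\ne J$, we have $f_j=\frac1m\sum_i(y^{(i)}-\bar y)k_i$. The $k_i$ are exchangeable, independent of the labels, and bounded by $T'$ in absolute value. Given $J$ and the labels, these $f_j$ are independent, with mean zero and variance at most $2T'^2/m$.

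For feature $J$, let $\kappa(u,u')=\frac1T\langle\phi(u),\phi(u')\rangle$ be the normalized kernel of $T$ uniform bins. It takes values in $[0,1]$ and is 1-Lipschitz in each argument. Put
$$\gamma(u)=\int_0^1\operatorname{sign}(u'-\tfrac12)\,\kappa(u',u)\,du',\qquad\gamma_0=\gamma-\int_0^1\gamma.$$
For uniform bins, $f_J/T$ is a bounded V-statistic given $x_J$, so $\mathbb E|f_J/T-\gamma_0(x_J)|\le Cm^{-1/2}$. Quantile bins replace each argument $u$ of $\kappa$ by $G_J(u)$. By (4), this adds at most $Cm^{-1/2}$.

On each bin, $\gamma'$ is the average of $\min(u,1-u)$ over that bin. So $\gamma_0$ is odd about $\frac12$, concave on $[\frac12,1]$, and equal to $\frac18$ at $1$. It follows that $y\gamma_0(x_J)\ge\frac14|x_J-\frac12|$.

For any $\eta>0$, the error is therefore at most $8\eta+\mathbb E|f/T-\gamma_0(x_J)|/\eta$. Optimize over $\eta$. ∎

Taking $T'=T$ completes Theorem 3. For Theorem 1, give $T$ uniform bins to each consistent feature and one bin to every other feature. Except with probability $d2^{-m}$, this is the encoder of Lemma C.1 with $T'=1$. So $m=O(d/T^2+\log d)$ suffices. ∎

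### C.3 Upper bound for Theorem 2

Entropies in this subsection are in bits, and $h_2$ is the binary entropy. Choose $\beta\in(0,\frac18)$ with $h_2(4\beta)\le\varepsilon/2$. We may assume that $T$ and $d$ exceed a constant depending on $\beta$, since otherwise Lemma C.1 with one bin suffices. Put $R=4\sqrt{d/\beta}$ and $\eta=1/(4T^2)$.

**Step 1 (The bins).** For feature $j$, divide $[\frac12-\eta,\frac12+\eta]$ into $n_j\le T-2$ equal bins, and add the two outer bins.

- If $T\le d^2$, take $n_j=T-2$.
- If $T>d^2$, take $n_j=\lceil16R\rceil\,4^{\,j\bmod L}$, where $L=\min\{d,\lfloor\frac12\log_4T\rfloor\}$.

For the analysis only, add $d$ further independent features with $n_{j+d}=n_j$.

For uniform $u$ with $\sigma=\operatorname{sign}(u-\frac12)$, write $\mathbb E[\phi_j(u)\mid\sigma]=\mu_j+\sigma\nu_j$. The inner coordinates of $\nu_j$ lie in $[\frac12-2\eta,\frac12]$, and the two outer ones lie in $[0,\frac12]$. So $w_j=2\|\nu_j\|^2$ satisfies $|w_j-n_j/2|\le1$.

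Given the signs of independent $u,u'$, the variance of $\langle\phi_j(u),\phi_j(u')\rangle$ is at most $4$. Indeed, the outer part lies in $[0,2]$. The inner part lies in $[0,T]$ and is constant except with probability $4\eta$.

**Step 2 (Anti-concentration).** Let $\rho$ be the largest probability that a random sum $\sum_{j\in S}\pm w_j$ lies in an interval of length $4R$, over all $S\subseteq[2d]$ with $|S|\ge2\beta d$.

If $T\le d^2$, the sum lies on a lattice of spacing at least $T/2$, and each atom has mass at most $|S|^{-1/2}$. So $\rho\le(1+8R/T)/\sqrt{2\beta d}\le C_\beta T^{-1/4}$.

If $T>d^2$, each value of $n_j$ is shared by at most $4d/L$ features. So $S$ contains at least $\beta L/2$ features with distinct $n_j$. Their weights lie in $[0.4n_j,0.6n_j]$, and their signed sums are pairwise more than $4R$ apart. Conditioning on the other signs gives $\rho\le2^{-\beta L/2}$.

In both cases $\rho\le\frac1{16}$, and
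$$m_0:=\lceil12d/\log_2(1/\rho)\rceil=O(d/\log T+1).$$

**Step 3 (Decoding a row from $m_0$ known rows).** Take $M=m+1>m_0$ points. Let $B\in\{\pm1\}^{M\times2d}$ be their sign matrix, with rows $B_i$. Let $\Gamma$ be their encoded Gram matrix on all $2d$ features. Given $B$, an off-diagonal entry $\Gamma_{ik}$ has variance at most $8d$ and mean
$$\Lambda(B_i,B_k)=\sum_j\langle\mu_j+B_{ij}\nu_j,\ \mu_j+B_{kj}\nu_j\rangle.$$

Fix $i>m_0$. Call $b\in\{\pm1\}^{2d}$ *plausible* if $|\Gamma_{ik}-\Lambda(b,B_k)|\le R$ for at least three quarters of the indices $k\le m_0$. By Chebyshev's and Markov's inequalities, $B_i$ is plausible except with probability $2\beta$.

Suppose $b$ differs from $B_i$ on a set $S$ with $|S|\ge2\beta d$. If both are plausible, then $|\Lambda(B_i,B_k)-\Lambda(b,B_k)|\le2R$ for at least half of the $k\le m_0$. This difference is $\sum_{j\in S}w_jB_{ij}B_{kj}$ plus a term not involving $B_k$. By a union bound, the probability that this happens for some $b$ is at most $2^{2d}2^{m_0}\rho^{m_0/2}\le2^{-d}\le\beta$.

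Choosing any plausible vector thus recovers $B_i$ with an expected fraction of at most $4\beta$ wrong signs. Fano's inequality for each sign and the chain rule over rows give
$$H(B\mid\Gamma)\le2d\,\big(m_0+Mh_2(4\beta)\big).\tag{5}$$

**Step 4 (From rows to columns).** Let $B^j$ be column $j$, and let $\Gamma_0$ be the Gram matrix on the original $d$ features. For $j\le d$,
$$H(B^j\mid\Gamma,B^1,\dots,B^{j-1})\ge H(B^j\mid\Gamma_0).$$
To see this, condition further on all raw features outside $\{j,\dots,j+d-1\}$. This reduces $\Gamma$ to the Gram matrix of that window, which is a cyclic relabeling of the original features. Summing over $j$ gives $\sum_{j\le d}H(B^j\mid\Gamma_0)\le H(B\mid\Gamma)$.

**Step 5 (Prediction).** Let $Y=B^J$ be the vector of all $M$ labels. By Step 4 and (5),
$$H(Y\mid\Gamma_0)\le\log_2d+2m_0+2Mh_2(4\beta).$$
The points are exchangeable, so the chain rule gives $H(Y_M\mid Y_1,\dots,Y_m,\Gamma_0)\le H(Y\mid\Gamma_0)/M$.

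The Bayes predictor of $Y_M$ from $(Y_1,\dots,Y_m,\Gamma_0)$ is an invariant learner. Its error is at most half this conditional entropy. That is at most $\varepsilon$ for some $m=O(m_0+\log d)$. ∎

## D Appendix: Tree Bins Amplify Irrelevant Features

A tree gives the relevant feature at most two bins. So Theorem 4(a) follows from Theorem 1, and it remains to prove (b).

### D.1 Phase 1: Reduction to an eigenvalue

Let $\Sigma_j$ be the covariance of $\bar v_j(u)$ for uniform $u$, and let $\lambda=\lambda_{\min}(\sum_{j\ne J}\Sigma_j)$. A predictor in the span has the form $f(x)=b+\sum_j\langle\theta,\bar v_j(x_j)\rangle$ with $\theta\in\mathbb R^m$. The entries of $\bar v_J$ lie in $[0,2]$, so each has covariance at most $1$ in absolute value with $y$. Hence
$$\mathbb E_x(y-f)^2\ge1-2\sqrt m\,\|\theta\|+\lambda\|\theta\|^2\ge1-m/\lambda.\tag{6}$$

### D.2 Phase 2: Bounding the eigenvalue

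Condition on $J$ and the labels. Except with probability $2e^{-m/18}$, both class sizes $m_\pm$ are at least $m/3$, and we assume this. The irrelevant features remain i.i.d. Fix one of them and drop its index.

Let $\eta$ be a small absolute constant, and let $L$ be an integer with $\eta^{-4}\le L\le\eta m/4$.

**Step 1 (Second differences).** Sort the examples by the feature. Bin $r$ contains exactly the $r$-th run of equal labels. Call its length $\ell_r$. An example in that bin has $\tau_i:=\sum_t\phi_t(x^{(i)})\in(r-1,r)$. Since $\bar v(b_t)_i=\min(t,\tau_i)$, the vector
$$\psi_t=2\bar v(b_t)-\bar v(b_{t-L})-\bar v(b_{t+L})$$
has entries $(L-|\tau_i-t|)_+$.

There are at least $\eta m/4$ integers $t$ with $L<t\le\eta m-L$. Call such a $t$ *good* if:

1. The first $t+L$ runs exist and have total length less than $\lfloor m/2\rfloor$.
2. $\ell_{t-L+1}+\dots+\ell_{t+L}\le L/\eta$.
3. The widths $\Delta_{t-L},\Delta_t,\Delta_{t+L}$ are all at least $\eta/m$.

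Put $M=\sum_{t\text{ good}}\psi_t\psi_t^\top$.

An affine function with endpoint values $p,q$ has mean square $(p^2+pq+q^2)/3\ge q^2/4$. So for $g=\langle\theta,\bar v\rangle$ with mean $\bar g$,
$$\theta^\top\Sigma\theta\ge\tfrac14\sum_s\Delta_s(g(b_s)-\bar g)^2.$$
Also $\langle\theta,\psi_t\rangle^2\le6\sum_{s\in\{t-L,t,t+L\}}(g(b_s)-\bar g)^2$. By condition 3, these give the first bound in
$$\Sigma\succeq\frac\eta{72m}M,\qquad\|M\|_{\rm op}\le\frac{2L^4}\eta.\tag{7}$$
The second is a bound on row sums. Each example lies in the support of at most $2L$ vectors $\psi_t$, and a good $t$ has $\|\psi_t\|_\infty\le L$ and $\|\psi_t\|_1\le L^2/\eta$.

**Step 2 (Most indices are good).** The sorted labels form a uniformly random arrangement. The law of its first $\lfloor m/2\rfloor$ entries is at most $C$ times the i.i.d. law with parameter $p=m_+/m$. Indeed, the density ratio is at most
$$\frac{\max_r\mathbb P(\mathrm{Bin}(\lceil m/2\rceil,p)=r)}{\mathbb P(\mathrm{Bin}(m,p)=m_+)}\le C.$$
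These entries determine whether condition 1 holds. When it does, they also determine $\ell_1,\dots,\ell_{t+L}$.

Under the i.i.d. law, given the first label, the run lengths are independent geometric variables with means in $[\frac32,3]$. By Markov's inequality, condition 1 or 2 fails with probability at most $C\eta$.

Each width in condition 3 is at least half the gap that follows its run. The gaps between sorted feature values are independent of the order of the labels. Each is below $2\eta/m$ with probability at most $2\eta$. Thus $t$ is good with probability at least $1-C\eta$.

**Step 3 (The mean of $M$).** We claim that $\mathbb EM\succeq cL^3I$.

The matrix $\mathbb EM$ commutes with all permutations that preserve the labels. It therefore acts as a scalar on each space $U_\pm$ of zero-sum vectors supported on one class. It also preserves the complementary plane of vectors that are constant on each class.

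For good $t$, the runs alternate, so the restriction of $\psi_t$ to either class has squared norm at least $cL^3$. Its support has size at most $L/\eta\le\frac34m_\pm$. Centering it therefore keeps at least a quarter of its squared norm. The scalar on $U_\pm$ is
$$\frac1{m_\pm-1}\,\mathbb E\sum_{t\text{ good}}\|P_{U_\pm}\psi_t\|^2\ge cL^3.$$

Now let $\theta$ be a unit vector that is constant on each class, and put $\gamma=\|\theta\|_\infty\ge m^{-1/2}$. Let $\theta_{(r)}$ be its value on run $r$. For good $t$, the quantity $\langle\theta,\psi_t\rangle$ is within $\gamma L/\eta\le\eta\gamma L^{3/2}$ of
$$W_t=\sum_r\theta_{(r)}\,\ell_r\,(L-|r-t|)_+.$$
Under the i.i.d. law, given the first label, $W_t$ is a sum of independent terms. Its variance is at least $c\gamma^2L^3$, and its third absolute central moments sum to at most $C\gamma^3L^4$. The Berry–Esseen theorem gives
$$\mathbb P\big(|W_t|\le2\eta\gamma L^{3/2}\big)\le C(\eta+L^{-1/2})\le C\eta.$$

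The constants here and in Step 2 do not depend on $\eta$. Use the comparison of Step 2 and take $\eta$ small. With probability at least $\frac12$, the index $t$ is then good and $\langle\theta,\psi_t\rangle^2\ge\eta^2L^3/m$. Summing over $t$ proves the claim.

**Step 4 (Summing over features).** We use the matrix Chernoff bound [17]. If $M_j$ are independent $m\times m$ matrices with $0\preceq M_j\preceq RI$, and $\mu=\lambda_{\min}(\sum_j\mathbb EM_j)$, then
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_jM_j\Big)\le\mu/2\Big)\le m\,e^{-\mu/(8R)}.$$
Here $\mu\ge cdL^3$ and $R\le CL^4$. Choose
$$L=\big\lfloor c_0\min\{m,\ d/\log(2m)\}\big\rfloor$$
with $c_0$ small. The failure probability is then at most $1/m$. Outside that event, (7) gives $\lambda\ge cdL^3/m$. By (6),
$$\mathbb E_x(y-f)^2\ge1-\frac{Cm^2}{dL^3}\ge1-C\Big(\frac{m^2\log^3(2m)}{d^4}+\frac1d\Big).$$

Finally, if this choice gives $L<\eta^{-4}$, then $m\le C$ or $d\le C\log(2m)$. In either case the theorem holds trivially after its constant is enlarged. ∎
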